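\documentclass[aos]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[authoryear,round]{natbib}
\RequirePackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{The Joint Sample--Menu Law: A Short Proof by Integration by Parts}
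\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{A Short Proof of the Joint Sample--Menu Law}

\begin{abstract}
We give a short proof of Song's joint sample--menu law
\[
 F_{n,k_n}(H_n)=A_{k_n}\{1+o(1)\},
\]
which identifies the vanishing minimax cost of choosing \(k_n\) experiments
before the statistical task is known.  One Gaussian integration by parts shows
that, for any prior, a Bayes risk close to the noise variance has slope close
to one in that variance.  The envelope theorem passes this slope to the minimax
risk.  No curvature estimate, Gaussian minimax problem, or comparison of
endpoint priors is needed.  The proof uses a subset of the original hypotheses,
removes the condition \(H_n^{10}A_{k_n}\to0\), and gives a relative error bound
that is uniform in the menu size.  As a separate application, we run the same
argument directly in the Gaussian, binary, Poisson, and negative-binomial
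families.  There the law holds for every \(H_n\to\infty\) with
\(H_n=o(\sqrt n)\), and no local limit theorem is used.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

We consider the difference between two local minimax risks when the underlying
experiments are almost equally informative.  Approximating each risk by its
Gaussian limit says nothing about a difference that is smaller than the
approximation error.  \citet{Song2026} met this problem in the design of
experiment menus and solved it by differentiating Bayes risks along a chain of
degraded experiments.  Our aim is to show that the solution follows from one
elementary inequality that holds for every prior.

In the menu problem, at most \(k\) experiments are selected before a context is
revealed, while an oracle selects its experiment afterward.  Let
\(F_{n,k}(H)\) be the worst-context excess minimax risk of the best menu, with
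\(n\) observations and local parameter \(|h|\leq H\).  Let \(A_k\) be the
corresponding excess computed from inverse Fisher information.  The main
theorem of \citet[Theorem~4.8]{Song2026} assumes that Bayes risks and their
derivatives are close to their Gaussian counterparts.  It concludes that
\(F_{n,k_n}(H_n)=A_{k_n}\{1+o(1)\}\) whenever \(k_n\to\infty\),
\(A_{k_n}>0\), and
\begin{equation}
 H_n\to\infty,\qquad H_n^{11}/\sqrt n\to0,\qquad H_n^{10}A_{k_n}\to0.
 \label{eq:old-radius}
\end{equation}

The central quantity is the normalized posterior variance
\(W=\Var(h\mid Y)/v\) in the experiment \(Y\sim N(h,v)\).  The Bayes risk is
\(v\E W\), and its derivative in \(v\) is \(\E W^2\).  Song shows that
\(\E W^2\to1\) under nearly least-favorable priors.  This step combines a
Lipschitz bound for the Gaussian minimax risk, a bound of order \(H^6\) on the
second derivative of the Bayes risk, and an optimized Taylor expansion.  Two
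endpoint priors are then shown to stay nearly least favorable across a short
interval of noise levels, and the argument is repeated for nonlinear targets.
These steps lead to the powers of \(H_n\) in \eqref{eq:old-radius}.  We know of
no other proof of the theorem.

We replace them by the inequality
\begin{equation}
 (\E W^2-1)^2\leq7(1-\E W).
 \label{eq:key}
\end{equation}
It involves neither \(H\) nor least favorability.  The van Trees inequality
makes its right-hand side small at a least-favorable prior.  At almost every
noise level, the minimax risk has the same slope as the Bayes risk of that
prior.  Integrating this slope gives the joint law.

Prior-free bounds on posterior moments are familiar in information theory.
\citet{GuoEtAl2011} obtain them by estimating the noise in place of the
signal, and we use the same device.  Their Propositions~5 and~9 would already
replace the order \(H^6\) above by a constant, at the price of keeping the
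second derivative.  The closest bound to \eqref{eq:key} that we know is
\(\E W^2\leq3\), given with refinements by \citet{DytsoEtAl2016}.  What the
joint law needs is a bound that tends to one with \(\E W\).  We get it by
combining the integration by parts of \citet{Stein1981} with the formula of
\citet{HatsellNolte1971} for the derivative of the posterior mean.

The envelope argument is standard \citep{MilgromSegal2002}.  From
\citet{Song2026} we retain the formulation, the idea of differentiating along
the chain, the use of van Trees, and the use of Blackwell monotonicity for
large gaps.  In the applications we also use Song's secant-slope comparison and
rederive the Dirichlet-form expressions for the derivative given there.  No
result of that paper is assumed.

Section~\ref{sec:setting} fixes notation.  Section~\ref{sec:joint} contains the
complete proof of the joint law.  Section~\ref{sec:models} and
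Appendix~\ref{app:counts} are not needed for that proof.  They show that, in
the four families treated by Song, the same method gives the law without
checking the transfer hypotheses.  Section~\ref{sec:discussion} describes the
scope of the argument.

\section{The menu experiment and its two frontiers}
\label{sec:setting}

We use the setting of \citet[Section~4]{Song2026}.  Let \(\cQ\) be a set of
contexts and \(\cA\) a set of actions.  For each \(q\in\cQ\), a family of
\(n\)-observation experiments \(\cE_q(v)\) has parameter
\(\theta_0+h/\sqrt n\), \(|h|\leq H\), and is indexed by the inverse Fisher
information \(v\).  It is a Blackwell chain: \(\cE_q(v_2)\) is a garbling of
\(\cE_q(v_1)\) when \(v_1\leq v_2\).  The oracle has level \(v_\star(q)\),
an action \(a\) has level \(v(q,a)\in[v_\star(q),\infty]\), and a finite menu
\(V\subset\cA\) has level \(v_V(q)=\min_{a\in V}v(q,a)\).  The chain is defined
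at these levels and on the whole interval
\[
 K_q=[v_\star(q),v_\star(q)+\bar\delta]
 \subset[\underline v,\overline v]\subset(0,\infty),
\]
where \(\bar\delta>0\), \(\underline v\), and \(\overline v\) do not depend on
\(q\).

The target \(\psi_q\) has derivative \(b(q)=\dot\psi_q(\theta_0)\), with
\(|b(q)|\geq b_0>0\).  Its local version and minimax risk are
\begin{align*}
 \psi_{q,n}(h)&=\sqrt n\{\psi_q(\theta_0+h/\sqrt n)-\psi_q(\theta_0)\},\\
 \cR^\psi_{n,H}(q,v)&=\inf_T\sup_{|h|\leq H}
       \E_{n,q,v,h}\{T-\psi_{q,n}(h)\}^2.
\end{align*}
Garbling cannot lower this risk, so it is nondecreasing in \(v\).  The two
frontiers are
\begin{align*}
 A_k&=\inf_{1\leq|V|\leq k}\sup_{q\in\cQ}D_V(q),&
 D_V(q)&=b(q)^2\{v_V(q)-v_\star(q)\},\\
 F_{n,k}(H)&=\inf_{1\leq|V|\leq k}\sup_{q\in\cQ}E_V(q),&
 E_V(q)&=\cR^\psi_{n,H}(q,v_V(q))-\cR^\psi_{n,H}(q,v_\star(q)).
\end{align*}

For a prior \(\pi\) on \([-H,H]\), let \(r^\psi_{n,v}(\pi)\) and
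\(r^h_{n,v}(\pi)\) be the Bayes risks for \(\psi_{q,n}(h)\) and for \(h\) in
\(\cE_q(v)\).  Suppressing \(n\), \(H\), and \(q\), we write
\[
 f_\pi(v)=r^\psi_{n,v}(\pi)/b(q)^2,\qquad
 R(v)=\cR^\psi_{n,H}(q,v)/b(q)^2.
\]
In the Gaussian reference experiment, \(Y=h+\sqrt v\,Z\) with
\(h\sim\pi\) and \(Z\sim N(0,1)\) independent.  Put \(W=\Var(h\mid Y)/v\), so
that the Bayes risk for \(h\) is \(r_v^G(\pi)=v\E W\).

We use the van Trees inequality \citep{GillLevit1995} in the following form.
Let a regular model have Fisher information at most \(I\) on \([-H,H]\).  Let
the prior have an absolutely continuous density that vanishes at \(\pm H\) and
has Fisher information \(I_0\).  Then the Bayes risk for \(h\) is at least
\((I+I_0)^{-1}\).  The prior \(\pi_H\) with density proportional to
\((H^2-h^2)^2\) has \(I_0=10/H^2\).  In particular,
\begin{equation}
 r_v^G(\pi_H)\geq v-10v^2/H^2.
 \label{eq:van-trees}
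\end{equation}

\section{Minimax slope and the joint law}
\label{sec:joint}

We first prove \eqref{eq:key}.

\begin{lemma}[Posterior-variance inequality]
\label{lem:key}
For every \(v>0\) and every compactly supported prior,
\((\E W^2-1)^2\leq7(1-\E W)\).
\end{lemma}

\begin{proof}
Rescale so that \(v=1\), and let \(s(y)=y-\E(h\mid Y=y)\).  Then
\(s(Y)=\E(Z\mid Y)\) and \(W=\Var(Z\mid Y)\), so
\[
 \E s(Y)^2=1-\E W,\qquad W\leq\E(Z^2\mid Y).
\]
The posterior is proportional to \(e^{hy-h^2/2}\pi(\dd h)\).  Its mean
therefore has its variance as derivative, and \(s'(Y)=1-W\) is bounded.
Integrating by parts in \(Z\) with \(h\) fixed gives
\[
 \E W^2\leq\E(WZ^2)=1-\E\{s'(h+Z)Z^2\}=1-\E\{s(Y)(Z^3-2Z)\}.
\]
Since \(\E(Z^3-2Z)^2=15-12+4=7\), Cauchy--Schwarz yields
\(\E W^2-1\leq\{7(1-\E W)\}^{1/2}\).  In the other direction,
\(W^2\geq2W-1\) and \(0\leq\E W\leq1\) give
\(1-\E W^2\leq2(1-\E W)^{1/2}\).
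\end{proof}

An inequality of this type determines the slope of the minimax risk, and hence
the frontier.

\begin{proposition}[Slope criterion]
\label{prop:slope}
Fix \(n\), \(H\), and \(L,\zeta>0\).  Suppose that, in every context, each
\(f_\pi\) is differentiable on \(K_q\), and that for all \(v\in K_q\),
\begin{align}
 R(v)=\max_\pi f_\pi(v)&\geq v-\zeta,                  \label{eq:level}\\
 \{f_\pi'(v)-1\}^2&\leq L\{v-f_\pi(v)+\zeta\}
       \quad\text{for all }\pi.                         \label{eq:slope}
\end{align}
Put \(\eps=(2L\zeta)^{1/2}\).  Then \(|F_{n,k}(H)-A_k|\leq\eps A_k\) for every
\(k\) with \(A_k<b_0^2\bar\delta\).
\end{proposition}

\begin{proof}
As \(f_\pi\geq0\), condition \eqref{eq:slope} bounds \(f_\pi'\) uniformly in
\(\pi\).  Hence \(R\) is Lipschitz on \(K_q\), and so absolutely continuous.
Let \(v\) be an interior point at which \(R\) is differentiable, and let
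\(\pi\) attain the maximum there.  The nonnegative function \(R-f_\pi\)
vanishes at \(v\), so \(R'(v)=f_\pi'(v)\).  Now \eqref{eq:level} and
\eqref{eq:slope} give \(|R'(v)-1|\leq\eps\).

Integrating from \(v_\star(q)\), and using monotonicity of \(R\) when
\(v_V(q)\) lies beyond \(K_q\), we obtain for every menu and context
\begin{align*}
 E_V(q)&\geq(1-\eps)_+\min\{D_V(q),b_0^2\bar\delta\},\\
 E_V(q)&\leq(1+\eps)D_V(q)\qquad\text{if }D_V(q)\leq b_0^2\bar\delta.
\end{align*}
Take the supremum over \(q\) and the infimum over \(V\).  The second bound
applies to all nearly optimal menus for \(A_k\), because
\(A_k<b_0^2\bar\delta\).
\end{proof}

The following conditions are among the hypotheses of Song's theorem; they are
taken from Assumptions~4.3 and~4.7 of \citet{Song2026}.

\begin{assumption}[Transfer hypotheses]
\label{ass:transfer}
For the pairs \((n,H)\) under consideration, and for all \(q\), \(v\in K_q\),
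and \(\pi\), the risks \(r^h_{n,v}(\pi)\) and \(r^\psi_{n,v}(\pi)\) are
differentiable in \(v\), and
\(\cR^\psi_{n,H}(q,v)=\max_\pi r^\psi_{n,v}(\pi)\).  Moreover,
\begin{gather}
 |r^h_{n,v}(\pi)-r_v^G(\pi)|\leq\eta_{0,n}(H),\qquad
 |\partial_vr^h_{n,v}(\pi)-\E W^2|\leq\eta_{1,n}(H),     \label{eq:GT}\\
 |r^\psi_{n,v}(\pi)-b(q)^2r^h_{n,v}(\pi)|
   \leq C_0(H^3/\sqrt n+H^4/n),                          \label{eq:ST1}\\
 \Bigl(|b(q)|-\frac{C_0H}{\sqrt n}\Bigr)_+^2\partial_vr^h_{n,v}(\pi)
 \leq\partial_vr^\psi_{n,v}(\pi)
 \leq\Bigl(|b(q)|+\frac{C_0H}{\sqrt n}\Bigr)^2\partial_vr^h_{n,v}(\pi).
                                                         \label{eq:ST2}
\end{gather}
\end{assumption}

\begin{theorem}[Joint law, uniformly in the menu size]
\label{thm:joint}
Let Assumption~\ref{ass:transfer} hold, and put
\(\eta=\eta_{0,n}(H)+\eta_{1,n}(H)+H^3/\sqrt n\).  If \(H\geq1\) and
\(\eta\leq1\), then
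\begin{equation}
 |F_{n,k}(H)-A_k|\leq C(H^{-2}+\eta)^{1/2}A_k
 \qquad\text{whenever }A_k<b_0^2\bar\delta,
 \label{eq:relative}
\end{equation}
where \(C\) depends only on \(C_0,b_0,\underline v,\overline v\).  In
particular, suppose that \(A_k\to0\) and that, for constants \(C_1,c_1>0\),
\begin{equation}
\begin{aligned}
 \eta_{0,n}(H)&\leq C_1(H^5/\sqrt n+H^2e^{-c_1H^2}),\\
 \eta_{1,n}(H)&\leq C_1(H^7/\sqrt n+H^4e^{-c_1H^2}).
\end{aligned}
 \label{eq:rates}
\end{equation}
Then, for every \(k_n\to\infty\) and every \(H_n\to\infty\) with
\(H_n^7/\sqrt n\to0\),
\[
 F_{n,k_n}(H_n)=A_{k_n}\{1+o(1)\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} gives \(\E W^2\leq4\), so
\(|\partial_vr^h_{n,v}(\pi)|\leq5\) by \eqref{eq:GT}.  Both \(H/\sqrt n\) and
\(H^4/n\) are at most \(\eta\).  Dividing \eqref{eq:ST1} and \eqref{eq:ST2} by
\(b(q)^2\) and using \eqref{eq:GT}, we get
\[
 |f_\pi(v)-r_v^G(\pi)|\leq C\eta,\qquad |f_\pi'(v)-\E W^2|\leq C\eta.
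\]
Taking \(\pi=\pi_H\) and using \eqref{eq:van-trees} shows that
\(R(v)\geq v-C(H^{-2}+\eta)\).  For arbitrary \(\pi\), Lemma~\ref{lem:key}
gives
\[
 \{f_\pi'(v)-1\}^2\leq\frac{14}{v}\{v-r_v^G(\pi)\}+C\eta^2
 \leq\frac{14}{\underline v}\{v-f_\pi(v)+C\eta\}.
\]
Proposition~\ref{prop:slope} now applies with \(\zeta=C(H^{-2}+\eta)\) and
proves \eqref{eq:relative}.  Under the remaining hypotheses,
\(H_n^{-2}+\eta\to0\), and \(A_{k_n}<b_0^2\bar\delta\) for large \(n\).
\end{proof}

\begin{remark}[Relation to the original statement]
\label{rem:comparison}
Theorem~4.8 of \citet{Song2026} assumes the setting of
Section~\ref{sec:setting}, Assumption~\ref{ass:transfer}, \(A_k\to0\),
\eqref{eq:rates}, and \eqref{eq:old-radius}.  Since \eqref{eq:old-radius}
implies \(H_n^7/\sqrt n\to0\), that theorem is contained in
Theorem~\ref{thm:joint}.  Several of its hypotheses were not used:
\(H_n^{10}A_{k_n}\to0\), positivity of \(A_{k_n}\), compactness of \(\cQ\),
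duality for the identity target, and the bound
\(\partial_vr^h_{n,v}(\pi)\leq CH^4\).
\end{remark}

\section{Direct verification in ordered families}
\label{sec:models}

In concrete models it is easier to check Proposition~\ref{prop:slope} than
Assumption~\ref{ass:transfer}.  We treat the Gaussian family \(N(\theta,v)\)
and three count families with quadratic variance functions \citep{Morris1982}.
In the latter, the observations are independent with mean and variance
\[
 \mu=\alpha+c\theta,\qquad \Lambda(\mu)=\mu(1+\sigma\mu).
\]
They are Bernoulli with \((\sigma,\alpha)=(-1,1/2)\), Poisson with
\((\sigma,\alpha)=(0,0)\), or negative binomial of shape \(1/\sigma\) with
\(\sigma>0\) and \(\alpha=0\).  Random flipping or thinning lowers the quality
\(c>0\), which gives the Blackwell order.  The level is
\(v=\Lambda(\mu_0)/c^2\), where \(\mu_0=\alpha+c\theta_0\).

\begin{theorem}[Joint law in four families]
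\label{thm:models}
Let each chain be one of these four families.  In the count families, suppose
that \(c\), \(\mu_0\), and \(1+\sigma\mu_0\) stay in a fixed compact subset of
\((0,\infty)\) for all \(q\) and \(v\in K_q\).  Suppose that the
\(\ddot\psi_q\) are uniformly bounded on a fixed neighborhood of \(\theta_0\).
Then there are \(C,\tau_0>0\) such that, for \(1\leq H\leq\tau_0\sqrt n\) and
\(A_k<b_0^2\bar\delta\),
\begin{equation}
 |F_{n,k}(H)-A_k|\leq C(H^{-2}+H/\sqrt n)^{1/2}A_k.
 \label{eq:models}
\end{equation}
\end{theorem}

\begin{proof}
Put \(\tau=H/\sqrt n\), and write \(x\approx y\) for \(x=y\{1+O(\tau)\}\).
All constants are uniform in \(q,v,h,\pi\) once \(\tau_0\) is small.  The
function \(g=\psi_{q,n}/b(q)\) has \(g'\approx1\), and \(f_\pi\) is the Bayes
risk for \(g(h)\).  Under any law on \([-H,H]\), an independent copy \(h'\)
gives \(2\Cov(g,h)=\E[\{g(h)-g(h')\}(h-h')]\).  This identity and its analogue
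for variances show that
\begin{equation}
 \Cov(g,h)\approx\Var(h)\approx\Var(g).
 \label{eq:secant}
\end{equation}

Let \(T\) be the affine function of the sample mean that is unbiased for
\(h\).  It is sufficient, \(\Var(T\mid h)\approx v\), and the Fisher
information for \(h\) is \(1/\Var(T\mid h)\).  Define \(S\geq0\) by
\[
 S^2=\E\{T-\E(h\mid T)\}^2=\E(T-h)^2-r^h_{n,v}(\pi).
\]
Both \(S\) and \(r^h_{n,v}(\pi)\) are bounded.  Applying \eqref{eq:secant} to
the posterior therefore gives
\begin{equation}
 f_\pi(v)=r^h_{n,v}(\pi)+O(\tau),\qquad S^2=v-f_\pi(v)+O(\tau).
 \label{eq:deficit}
\end{equation}
The van Trees inequality now yields \(f_{\pi_H}(v)\geq v-C(H^{-2}+\tau)\).

For duality we use the theorem of \citet{Sion1958}: a separately continuous
concave--convex function on a product of convex sets, the first of which is
compact, satisfies \(\max\inf=\inf\max\).  Apply it to the average risk, with
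the priors in the weak topology and the rules valued in \(g([-H,H])\) in the
supremum norm.  Continuity in the prior holds because a bounded rule has risk
continuous in \(h\).  This proves \eqref{eq:level} with
\(\zeta=C(H^{-2}+\tau)\).

By \eqref{eq:deficit}, condition \eqref{eq:slope} follows from
\begin{equation}
 |f_\pi'(v)-1|\leq C(\tau+S).
 \label{eq:model-slope}
\end{equation}
In the Gaussian family \(T=Y\), and \(m(y)=\E(g\mid Y=y)\) has derivative
\(m'(Y)=\Cov(g,h\mid Y)/v\approx W\).  Let \(\phi_v\) be the \(N(0,v)\)
density, and differentiate
\[
 f_\pi(v)=\iint\{g(h)-m(y)\}^2\phi_v(y-h)\dd y\,\pi(\dd h).
\]
The term containing \(\partial_vm\) vanishes because \(m\) is the posterior
mean.  The heat equation \(\partial_v\phi_v=\phi_v''/2\) and one integration by
parts give
\[
 f_\pi'(v)=\E[m'(Y)\{g(h)-m(Y)\}(h-Y)]/v=\E m'(Y)^2\approx\E W^2.
\]
Since \(1-\E W=S^2/v\), Lemma~\ref{lem:key} proves \eqref{eq:model-slope}.
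For the count families, \eqref{eq:model-slope} is Lemma~\ref{lem:counts}.
Proposition~\ref{prop:slope} completes the proof.
\end{proof}

The two applications in \citet[Corollaries~5.3 and~5.4]{Song2026} follow, with
a radius that need not depend on the menu.

\begin{corollary}[Sensor and qubit menus]
\label{cor:applications}
Let \(\psi_q=\psi\) be twice continuously differentiable near \(\theta_0\),
with \(b=\dot\psi(\theta_0)\neq0\).
\begin{enumerate}
\item Let \(\cQ=\cA\) be a compact metric space, and let the counts be Poisson
with mean \(\theta/\{x_0+\kappa d(q,a)^2\}\), where
\(\theta_0,x_0,\kappa>0\).  Then \eqref{eq:models} holds for all \(k\geq1\).
\item Let \(\cQ\subset\cA=\mathbb S^2\), and let the outcomes be Bernoulli with
mean \((1+\theta|q^{\mathsf T}a|)/2\), where \(|\theta_0|<1\).  Then
\eqref{eq:models} holds for all \(k\geq3\), and for all \(k\geq2\) if \(\cQ\)
lies on a great circle.
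\end{enumerate}
In both cases \(F_{n,k}(H_n)=A_k\{1+o(1)\}\), uniformly over these \(k\),
whenever \(H_n\to\infty\) and \(H_n=o(\sqrt n)\).
\end{corollary}

\begin{proof}
Take \(b_0=|b|\).  In the first case the gap
\(v(q,a)-v_\star(q)=\theta_0\kappa d(q,a)^2\) is bounded, and we choose
\(\bar\delta\) above its maximum.  In the second case the gap is
\(|q^{\mathsf T}a|^{-2}-1\).  Three orthogonal axes give \(A_3\leq2b^2\), and
on a great circle two orthogonal axes give \(A_2\leq b^2\).  So
Theorem~\ref{thm:models} applies with \(\bar\delta=3\).
\end{proof}

For equatorial qubit contexts, the entropy target, and \(H_n=n^{1/6}\),
\citet[Theorem~5.5]{Song2026} obtains an absolute error \(O(n^{-1/3})\).  This
gives the joint law when \(k_n=o(n^{1/6})\).
Corollary~\ref{cor:applications} gives a relative error \(O(n^{-1/6})\) for
all \(k\geq2\), and so removes the restriction.  The earlier bound remains the
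sharper one when \(k_n=o(n^{1/12})\).

\section{Discussion}
\label{sec:discussion}

The joint law rests on a property of individual priors: a small deficit
\(v-r_v^G(\pi)\) forces the slope of the Bayes risk to be near one.  Least
favorability is used only to make the deficit small and to match the slopes of
the Bayes and minimax risks at one level.  No prior has to be followed from one
level to another.  This is why the size of the gap, and with it the menu size,
does not enter the relative error.

Some information about derivatives remains necessary, as the counterexample in
\citet[Proposition~4.12]{Song2026} shows.  Theorem~\ref{thm:joint} assumes it,
as the original theorem does, and Theorem~\ref{thm:models} derives it in the
four families.  We have not revisited Song's likelihood-generator criterion for
the transfer hypotheses, the reduction of adaptive policies, or the covering
estimates for \(A_k\).  None of these enters the proof of the joint law.  We
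make no claim that the error rates in \eqref{eq:relative} and
\eqref{eq:models} are optimal.

\begin{appendix}

\section{Summation by parts in the count families}
\label{app:counts}

We repeat the proof of Lemma~\ref{lem:key} with a discrete Stein identity in
place of the Gaussian one; for such identities see \citet{Hudson1978} and
\citet{LeySwan2016}.  The notation is that of the proof of
Theorem~\ref{thm:models}.

\begin{lemma}
\label{lem:counts}
In the three count families, \(|f_\pi'(v)-1|\leq C(\tau+S)\) for every prior.
\end{lemma}

\begin{proof}
Given \(h\), let \(p_j\) be the mass function of the total count \(J\).  Let
\(p_j^*\) be the same mass function with \(n\) replaced by \(n+\sigma\).  It
has mean \((n+\sigma)\mu\) and variance \((n+\sigma)\Lambda(\mu)\), and is
binomial with \(n-1\) trials, Poisson, or negative binomial of shape
\(n/\sigma+1\).  With masses equal to zero off their supports, the explicit
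formulas give
\begin{equation}
\begin{gathered}
 (j+1)p_{j+1}=n\mu p_j^*,\qquad (n+\sigma j)p_j=n(1+\sigma\mu)p_j^*,\\
 \partial_\mu p_j=n(p_{j-1}^*-p_j^*).
\end{gathered}
 \label{eq:recursions}
\end{equation}
A star on a moment refers to \(h\sim\pi\) and \(J\mid h\sim p^*\).  Write
\(\Delta\) for the forward difference in \(j\), and put
\[
 \ell=1/(c\sqrt n),\qquad m_j=\E(g\mid J=j),\qquad
 W_j=\Var^*(h\mid J=j)/v.
\]

\emph{Increments of the posterior mean.}
By \eqref{eq:recursions}, the posteriors at \(j+1\) and at \(j\) are the
starred posterior at \(j\), tilted by \(\mu\) and by \(1+\sigma\mu\)
respectively.  Let \(\hat\mu_j=\E^*(\mu\mid J=j)\).  Since
\(\mu=\mu_0+ch/\sqrt n\), we have \(\Lambda(\hat\mu_j)\approx c^2v\), and
\eqref{eq:secant} gives
\begin{equation}
 \Delta m_j
 =\Cov^*(g,\mu\mid J=j)
   \Bigl(\frac1{\hat\mu_j}-\frac{\sigma}{1+\sigma\hat\mu_j}\Bigr)
 =\frac{\Cov^*(g,\mu\mid J=j)}{\Lambda(\hat\mu_j)}
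 \approx\ell W_j
 \label{eq:increment}
\end{equation}
uniformly over the support of \(p^*\).

\emph{The derivative of the risk.}
Let \(t=-\log c\).  Set \(\beta_+=\alpha(1+\sigma\mu)\),
\(\beta_-=(1+\sigma\alpha)\mu\), and \(\beta(\mu)=\beta_++\beta_-\).  Thus
\(\beta(\mu)=1/2\) in the binary family and \(\beta(\mu)=\mu\) in the other
two.  Direct differentiation gives
\[
 \partial_t\mu=\alpha-\mu=\beta_+-\beta_-,\qquad
 \partial_tv=\beta(\mu_0)/c^2.
\]
For fixed \(n\), the series \(f_\pi=\sum_j\int(g-m_j)^2p_j\dd\pi\) may be
differentiated termwise.  Indeed, the terms containing \(\partial_tm_j\)
vanish, \(g\) is bounded, and \(\partial_\mu p_j\) has geometric tails locally
uniformly in \(\mu\).  By \eqref{eq:recursions},
\[
 \partial_tf_\pi
 =n\E^*\bigl[(\beta_+-\beta_-)\{(g-m_{J+1})^2-(g-m_J)^2\}\bigr].
\]
As functions of \(h\), \(\beta_+p_j^*\) is a multiple of \(p_j\) and
\(\beta_-p_j^*\) is a multiple of \(p_{j+1}\).  Under the corresponding
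posteriors, \((g-m_{j+1})^2-(g-m_j)^2\) has means \((\Delta m_j)^2\) and
\(-(\Delta m_j)^2\).  Hence
\(\partial_tf_\pi=n\E^*\{\beta(\mu)(\Delta m_J)^2\}\).  Dividing by
\(\partial_tv\) and using \eqref{eq:increment}, we obtain
\begin{equation}
 f_\pi'(v)\approx\E^*W_J^2.
 \label{eq:count-derivative}
\end{equation}

\emph{Summation by parts.}
Here \(T=\ell(J-n\mu_0)\).  Put \(U=T-h=\ell(J-n\mu)\) and
\(s_j=\ell(j-n\mu_0)-\E(h\mid J=j)\), so that \(\E s_J^2=S^2\).  Since
\(vW_J\leq\E^*(U^2\mid J)\),
\begin{equation}
 2\E^*W_J-1\leq\E^*W_J^2\leq\E^*(W_JU^2)/v.
 \label{eq:sandwich}
\end{equation}
Formula \eqref{eq:increment} for the identity target reads
\(W_j\approx1-\Delta s_j/\ell\).  For \(u(x)=1\) or \(u(x)=x^2\), an index
shift and \eqref{eq:recursions} give
\[
 \E^*\{u(U)\Delta s_J\}
 =\E\Bigl[s_J\Bigl\{u(U-\ell)\frac{J}{n\mu}
       -u(U)\frac{n+\sigma J}{n(1+\sigma\mu)}\Bigr\}\Bigr].
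\]
The two ratios equal \(1+\ell c^2U/\mu\) and
\(1+\ell c^2\sigma U/(1+\sigma\mu)\).  The expression in braces is therefore at
most \(C\ell(1+|U|^3)\) in absolute value.  Given \(h\), the variable \(U\) is
a normalized sum of independent centered terms with bounded sixth moments, so
\(\E U^6\leq C\).  Cauchy--Schwarz gives
\(|\E^*\{u(U)\Delta s_J\}|\leq C\ell S\).  Finally,
\[
 \E^*(U^2\mid h)=\ell^2\{(n+\sigma)\Lambda(\mu)+\sigma^2\mu^2\}\approx v,
\]
because \(1/n\leq\tau\).  Both ends of \eqref{eq:sandwich} thus equal
\(1+O(\tau+S)\), and \eqref{eq:count-derivative} proves the lemma.
\end{proof}

\end{appendix}

\end{document}
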